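# How Nostalgic Should Adam Be: Tight rates and a lower bound for weighing past gradients on least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Nostalgic Adam (NosAdam), proposed by Huang et al. [2018], averages past squared gradients with decreasing weights $b_k$. In this paper, we determine how far the choice of weights can improve it on strongly convex least squares. We consider exact gradients, step size $\alpha/\sqrt t$ and any fixed momentum, without projection or a stabilizing constant. We measure the error of the best of the first $T$ iterates, in the worst case over problems with fixed dimension $d\ge2$, bounded initial distance and condition number at most a sufficiently large $\kappa$. Equal weights, which give AdaGrad, guarantee only a polynomial rate. The hyper-harmonic weights $k^{-\gamma}$ with $0<\gamma<1$ give $\exp(-\Theta(T^{1-\gamma/2}/\kappa))$. The milder weights $(1+\log k)^{-2}$ improve this to $\exp(-\Theta(T/(\kappa\log T)))$. This order in $T$ is the limit of nostalgia: every non-increasing weight sequence has error at least $\exp(-O(T/\log T))$ for infinitely many $T$. In contrast, we construct slowly oscillating weights that attain a linear rate.

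## 1 Introduction

Many adaptive optimization algorithms differ only in how they average past squared gradients. They take the form

$$x_{t+1}=x_t-\alpha_t\frac{m_t}{\sqrt{v_t}},\qquad v_t=\frac1{B_t}\sum_{k=1}^t b_kg_k^2,\qquad B_t=\sum_{k=1}^t b_k, \tag{1}$$

where $g_k$ is a gradient, $m_t$ is a momentum average and all operations are element-wise. Equal weights with $\alpha_t=\alpha/\sqrt t$ give AdaGrad [Duchi et al., 2011] with momentum. Exponentially increasing weights give Adam [Kingma and Ba, 2015].

Reddi et al. [2018] traced a failure of Adam to increases in the learning rate $\alpha_t/\sqrt{v_t}$. Huang et al. [2018] observed that, for $\alpha_t=\alpha/\sqrt t$, such increases cannot occur when $B_t/t$ is non-increasing. This led them to NosAdam, which favors old gradients, and to its special case NosAdam-HH with $b_k=k^{-\gamma}$. They reported a large gain over Adam and AMSGrad on ill-conditioned least squares, using $\gamma\in\{0.05,0.1\}$. They also suggested that the slow decay of $v_t$ contributes to the speed of the method.

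Their regret analysis does not say which nostalgic weights are best, or whether any of them improve on equal weights. We answer both questions for the worst-case error on least squares, in the setting of the abstract, which is made precise in Section 4.

- **Some nostalgia gives an exponential gain.** Equal weights need a number of steps polynomial in $1/\varepsilon$ to guarantee error $\varepsilon$. For $0<\gamma<1$, large $\kappa$ and small $\varepsilon$, NosAdam-HH needs $\Theta\big((\kappa\log\frac1\varepsilon)^{2/(2-\gamma)}\big)$ steps.
- **Logarithmic nostalgia is optimal.** The weights $(1+\log k)^{-2}$ are asymptotically faster than every hyper-harmonic sequence. No sequence with non-increasing $B_t/t$ improves the order $T/\log T$ of their exponent at all large horizons.
- **The remaining logarithm comes from monotonicity.** If $B_t/t$ may oscillate slowly between two constants, the same algorithm can attain a linear rate uniformly over the problem class.

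## 2 Related Work

**Weighted AdaGrad** Zou et al. [2019] analyzed Adam as AdaGrad with weights and gave sufficient conditions for stochastic non-convex convergence. Alacaoglu et al. [2020] proved regret bounds for AMSGrad and AdamNC with constant momentum. These guarantees, like those of Huang et al. [2018], are polynomial in $T$. They do not distinguish the rates studied here.

**Linear convergence** The closest results are those of Xie et al. [2020] and Das et al. [2024]. The former treat AdaGrad with a scalar learning rate. They obtain linear convergence once the accumulated gradients pass a threshold, with a bound polynomial in $1/\varepsilon$ on the preceding stage. For the coordinate-wise algorithm, we show that a polynomial delay does occur. Das et al. study quadratics under a momentum-free variant of Adam, whose denominator has an extra term depending on the first gradient. With tuned parameters and random initialization, they prove an upper bound of order $\log\frac1\varepsilon\log\log\frac1\varepsilon$. We treat the unmodified iteration with momentum, uniformly over initial points, and prove lower bounds for all nostalgic weights.

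**Edge of stability** Cohen et al. [2022] identified the role in Adam of the stability threshold used below. Fong and Yang [2026] proved oscillation results near this threshold on rank-one quadratics. In our setting, the issue is how quickly a decreasing learning rate passes through it.

**Techniques** Bounding accumulated gradients by a descent inequality follows Ward et al. [2019] and Traoré and Pauwels [2021]. Indefinite Lyapunov functions are classical in the theory of dichotomies [Coppel, 1978]. Lemma 7 is a Levinson-type estimate in the spirit of Benzaid and Lutz [1987], and Lemma 8 is a standard kind of minimum-modulus estimate. We prove the versions we need.

## 3 Algorithm

**Algorithm 1** NosAdam [Huang et al., 2018] on $\mathbb R^d$

**Input:** $x_1\in\mathbb R^d$, $\alpha>0$, $\beta\in[0,1)$, weights $b_k>0$, $m_0=v_0=0$, $B_0=0$
**for** $t=1,2,\dots$ **do**
  $g_t=\nabla f(x_t)$, $\quad B_t=B_{t-1}+b_t$
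  $m_t=\beta m_{t-1}+(1-\beta)g_t$
  $v_t=(B_{t-1}v_{t-1}+b_tg_t^2)/B_t$
  $x_{t+1}=x_t-\alpha m_t/\sqrt{t\,v_t}$, with $0/0=0$
**end for**

Rescaling the weights has no effect, so we take $b_1=1$. Define

$$S_t=\sum_{k=1}^tb_kg_k^2,\qquad w_t=\sqrt{\frac{B_t}{t}},\qquad \gamma_t=1-\frac{t\,b_{t+1}}{B_t}.$$

The learning rate is then $\eta_t=\alpha w_t/\sqrt{S_t}$, and

$$\frac{w_{t+1}^2}{w_t^2}=1-\frac{\gamma_t}{t+1}. \tag{2}$$

Thus $\gamma_t$ measures the nostalgia at time $t$. For NosAdam-HH it tends to $\min\{\gamma,1\}$.

We call the weights *nostalgic* if $B_t/t$ is non-increasing, or equivalently if all $\gamma_t\ge0$. This is the second condition in Theorem 1 of Huang et al. [2018], and every non-increasing sequence satisfies it.

We call the weights *regular* if $b_{t+1}/b_t=1+O(1/t)$, the sequence $w_t$ is bounded, and $b_t/w_t\le Cb_k/w_k$ for some constant $C$ and all $k\le t$. The last two requirements follow from the two conditions of their theorem.

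Two effects compete on least squares. Since $S_t$ stays bounded, the learning rate is eventually proportional to $w_t$. A small $w_t$ therefore slows the directions of low curvature. However, a nearly constant $w_t$ can leave another direction at the threshold of stability, where it changes sign at each step without shrinking. The first effect calls for a large $w_t$ and the second for a large $\gamma_t$. By (2), nostalgic weights cannot keep both large forever.

## 4 Convergence Analysis

Let $\mathcal Q(d,\kappa,R)$ consist of the pairs $(f,x_1)$ such that $f(x)=\frac12\|A(x-x^*)\|^2$ on $\mathbb R^d$, the Hessian $H=A^\top A$ is positive definite with condition number at most $\kappa$, and $\|x_1-x^*\|\le R$. We study

$$E_T=\sup_{\mathcal Q(d,\kappa,R)}\ \min_{t\le T}\frac{\|x_t-x^*\|}{R},\qquad L_T=\log\frac1{E_T}.$$

The exponent $L_T$ is non-negative and non-decreasing. A linear rate means $L_T=\Omega(T)$. Lower bounds on $E_T$ also apply to the last iterate.

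Throughout, $c$, $C$ and $\kappa_0$ denote positive constants. They may depend on the weights, $\beta$, $\alpha/R$ and $d$, but not on $\kappa$, $T$ or the instance.

**Theorem 1** (Convergence of NosAdam)**.** *For regular weights, all $\alpha,R>0$, $\beta\in[0,1)$, $d\ge1$, $\kappa\ge1$ and $T\ge2$,*

$$L_T\ \ge\ cT\min\Big\{\frac{w_T}{\kappa},\ \min_{T/2\le t\le T}\gamma_t\Big\}-C\log(\kappa T).$$

**Theorem 2** (Lower bounds for NosAdam)**.** *Let the weights be nostalgic, and let $\alpha,R>0$, $\beta\in[0,1)$ and $d\ge2$. Put $\Lambda_T=\sum_{t\le T}\log(w_t/w_T)$. There is $\kappa_0\ge7$ such that, for all $T\ge2$,*

$$\text{(a)}\quad L_T\le C\Big(\frac{Tw_T}{\kappa}+\log(\kappa T)\Big)\qquad\text{if }\kappa\ge\kappa_0,$$

$$\text{(b)}\quad L_T\le C\Big(\Lambda_T+\frac{\log T}{w_T}\Big)\qquad\text{if }\kappa\ge7.$$

The proofs are in Appendices B and C.

**Remark:** By (2), $\Lambda_T=\sum_{t<T}t\log(w_t/w_{t+1})\le\frac12\sum_{t<T}\gamma_t$. Hence (a) and (b) correspond to the two terms of Theorem 1. Theorem 2 needs no regularity. Its hard instances are two-dimensional and depend on $T$ and the hyper-parameters, so it limits uniform guarantees rather than the rate on one fixed problem.

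**Corollary 1** (The limit of nostalgia)**.** *Under the assumptions of Theorem 2, if $\kappa\ge\kappa_0$, then*

$$E_T\ge\exp(-CT/\log T)\qquad\text{for infinitely many }T.$$

*Proof.* If $w_T\le1/\log T$ infinitely often, apply (a). Otherwise, put $a_T=\frac1T\sum_{t\le T}\log(1/w_t)$. For large $T$ we have $a_T\le\log(1/w_T)\le\log\log T$, while

$$\Lambda_T=T(T-1)(a_T-a_{T-1}).$$

If $\Lambda_T\ge2T/\log T$ for all large $T$, summation gives $a_T\ge2\log\log T-C$, a contradiction. So $\Lambda_T<2T/\log T$ infinitely often, and (b) gives the claim. □

## 5 Examples

We now evaluate the bounds for specific weights. The second moment $v_t$ in the table is for any coordinate that receives a non-zero gradient on a fixed problem.

**Corollary 2.** *Fix $\alpha,R>0$, $\beta\in[0,1)$ and $d\ge2$. For $\kappa\ge\kappa_0$ and all sufficiently large $T$, the following hold. The constants in the last column are independent of $\kappa$.*

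| Weights | Order of $v_t$ | $L_T$ |
|---|---|---|
| $b_k=1$ | $1/t$ | $\Theta(\log T)$ |
| $b_k=(1+\log k)^{-2}$ | $(\log t)^2/t$ | $\Theta\big(T/(\kappa\log T)\big)$ |
| $b_k=k^{-\gamma}$, $0<\gamma<1$ | $t^{\gamma-1}$ | $\Theta(T^{1-\gamma/2}/\kappa)$ |
| $b_k=k^{-1}$ | $1/\log t$ | $\Theta(\sqrt{T\log T}/\kappa)$ |
| $b_k=k^{-\gamma}$, $\gamma>1$ | $1$ | $\Theta(\sqrt T/\kappa)$ |
| $B_t=t\exp(\frac12\sin\log t)$, not nostalgic | $1/t$ | $\Omega(T/\kappa)$ |

All these sequences are regular, by the estimates below. Lemma 4 then shows that $S_t$ increases to a finite limit, which gives the middle column. We verify the last column case by case.

**Equal weights** Here $w_t=1$ and $\Lambda_T=0$, so Theorem 2(b) gives $L_T\le C\log T$. Lemma 4 bounds $\sum_t\|g_t\|^2$, which gives $L_T\ge\frac12\log T-\log(C\kappa)$.

**Logarithmic weights** We have $B_t\sim t/\log^2t$ and

$$B_t-tb_{t+1}=\sum_{k\le t}k(b_k-b_{k+1})\sim\frac{2t}{\log^3t}.$$

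Hence $w_t\sim1/\log t$ and $\gamma_t\sim2/\log t$. Theorems 1 and 2(a) match.

**Hyper-harmonic weights** For $\gamma>0$ the sequence $\gamma_t$ is bounded away from zero. Both theorems give $\sqrt{TB_T}/\kappa$, up to constant factors and an additive $O(\log(\kappa T))$. The three rows follow because $B_T$ has order $T^{1-\gamma}$, $\log T$ and $1$ respectively.

This also determines the iteration complexity for $0<\gamma<1$. Let $\ell=\log(1/\varepsilon)$ with $\varepsilon\le\kappa^{-C}$. For $T\le(\kappa\ell)^3$, the additive term is an arbitrarily small fraction of $\ell$ if $C$ is large. The least $T$ with $E_T\le\varepsilon$ is therefore $\Theta((\kappa\ell)^{2/(2-\gamma)})$.

**Oscillating weights** The function $t\exp(\frac12\sin\log t)$ has first derivative between two positive constants and second derivative $O(1/t)$, so its increments are regular weights. By (2), $\gamma_t=-\frac12\cos\log t+o(1)$. For $T_j=\lceil e^{(2j+1)\pi}\rceil$ and large $j$, we have $\gamma_t\ge1/3$ on $[T_j/2,T_j]$. Theorem 1 gives $L_{T_j}\ge cT_j/\kappa$ for large $j$. Since $T_{j+1}/T_j$ is bounded and $L_T$ is non-decreasing, the bound extends to all large $T$. □

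## 6 Conclusions

On least squares with exact gradients, nostalgia helps in the worst case because it keeps the learning rate moving through the threshold of stability. A more slowly vanishing second moment is not in itself an advantage: for $0<\gamma<1$, increasing $\gamma$ slows both the decay of $v_t$ and the convergence. Logarithmic weights attain the best order in $T$ that nostalgic weights can sustain, and a linear rate requires giving up the monotonicity of $B_t/t$. We have not optimized the dependence on dimension or momentum, and we do not treat noisy gradients or a stabilizing constant in the denominator.

# Appendix

The algorithm is unchanged when $f$ is multiplied by a positive constant, and it commutes with a common rescaling of $x$ and $\alpha$. We therefore take $x^*=0$ and $\alpha=1$.

## A Slow convergence with equal weights: an explicit example

The following special case shows the mechanism behind Theorem 2(b).

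**Lemma 1.** *Let $b_k=1$, $\beta=0$ and $H=\frac12\begin{pmatrix}3&-1\\-1&3\end{pmatrix}$, which has condition number $2$. Let $x_1=(1+\varepsilon,1-\varepsilon)$ with $\varepsilon=1/(24T)$. Then $\|x_t\|\ge1/(34T)$ for all $t\le T$.*

*Proof.* We have $g_1=(1+2\varepsilon,1-2\varepsilon)$ and $x_2=(\varepsilon,-\varepsilon)$. Suppose that $\|x_k\|\le2\|x_2\|$ for $2\le k\le t$, where $t\le T$. For these $k$,

$$(1-2\varepsilon)^2\le S_{k,i}\le(1+2\varepsilon)^2+32T\varepsilon^2\le(1+3\varepsilon)^2.$$

Thus $|\eta_{k,i}-1|\le3\varepsilon$ and $\|x_{k+1}-(I-H)x_k\|\le12\varepsilon\|x_2\|$. Since $\|I-H\|=1$ and $(I-H)x_2=-x_2$,

$$\|x_{t+1}-(-1)^{t+1}x_2\|\le12T\varepsilon\|x_2\|=\tfrac12\|x_2\|.$$

This continues the induction and proves the claim. □

## B Convergence of NosAdam

In this section we scale $f$ so that $\kappa^{-1}I\preceq H\preceq I$. Write $u_t=x_t-x_{t+1}=\eta_tm_t$.

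If $S_{t,i}=0$, then coordinate $i$ has seen only zero gradients and the value of $\eta_{t,i}$ is irrelevant. We define it by using the first positive term of $(S_{k,i})_k$ in place of $S_{t,i}$, or $1$ if there is none. Then $\eta_t/w_t$ is always non-increasing.

Put

$$n_t=H^{-1/2}m_t,\qquad N_t=\frac{1-\beta}{2(1+\beta)}H^{1/2}\operatorname{diag}(\eta_t)H^{1/2}.$$

From $(1-\beta)g_t=m_t-\beta m_{t-1}$ and $g_{t+1}=g_t-Hu_t$, we obtain

$$n_{t+1}=(1+\beta)(I-2N_t)n_t-\beta n_{t-1}. \tag{3}$$

The threshold of stability corresponds to the eigenvalue $1$ of $N_t$. Our main tool is a potential that decreases even when some eigenvalues lie above this threshold. Define

$$\ell_t=n_t+\beta n_{t-1},\qquad \delta_t=n_t-n_{t-1},\qquad D_t=\|\delta_t\|^2+\|\delta_{t+1}\|^2,$$

$$U_t=2\langle\ell_t,\Phi_t\ell_t\rangle+(1+\beta^2)\|\delta_t\|^2,\qquad \Phi_t=N_t(I-N_t)^{-1}.$$

**Lemma 2.** *(i) Suppose that $N_{t+1}\preceq N_t$, that neither matrix has eigenvalue $1$, and that both have the same number of eigenvalues above $1$. Then*

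$$U_{t+1}\le U_t-(1-\beta^2)D_t.$$

*(ii) If all eigenvalues of $N_t$ are at distance at least $\rho\in(0,\frac12]$ from $\{0,1\}$, then*

$$|U_t|\le\frac{13D_t}{\rho},\qquad \|n_t\|+\|H^{1/2}x_t\|\le\frac{C\sqrt{D_t}}{\rho}.$$

*Proof.* Equation (3) gives

$$\ell_{t+1}+\ell_t=2(1+\beta)(I-N_t)n_t,\qquad 2(1+\beta)N_tn_t=\beta\delta_t-\delta_{t+1}. \tag{4}$$

Since $\ell_{t+1}-\ell_t=\delta_{t+1}+\beta\delta_t$, it follows that

$$\langle\ell_{t+1},\Phi_t\ell_{t+1}\rangle-\langle\ell_t,\Phi_t\ell_t\rangle=\beta^2\|\delta_t\|^2-\|\delta_{t+1}\|^2.$$

Therefore

$$U_{t+1}-U_t=-(1-\beta^2)D_t+2\langle\ell_{t+1},(\Phi_{t+1}-\Phi_t)\ell_{t+1}\rangle.$$

Along the segment $N(s)$ from $N_t$ to $N_{t+1}$, the ordered eigenvalues are non-increasing. By assumption none of them crosses $1$. The derivative of $N(I-N)^{-1}$ along the segment is

$$(I-N)^{-1}(N_{t+1}-N_t)(I-N)^{-1}\preceq0.$$

Hence $\Phi_{t+1}\preceq\Phi_t$, which proves (i).

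For (ii), the matrix absolute value satisfies both $|\Phi_t|\preceq\frac2\rho N_t^2$ and $|\Phi_t|\preceq\frac2\rho I$. By (4), $4(1+\beta)^2\|N_tn_t\|^2\le2D_t$. Writing $\ell_t=(1+\beta)n_t-\beta\delta_t$, we get

$$|U_t|\le\frac{4D_t}\rho+\frac{8D_t}\rho+2D_t\le\frac{13D_t}{\rho}.$$

The last claim follows from $\rho\|n_t\|\le\|N_tn_t\|$ and $H^{1/2}x_t=n_t+\frac\beta{1-\beta}\delta_t$. □

We next bound $S_t$. The bound must hold even when some coordinates of the first gradient are arbitrarily small.

**Lemma 3.** *Let $K_t=\sum_i\eta_{t,i}m_{t,i}^2$ and $J_t=f(x_{t+1})+\frac{K_t}{2(1-\beta)}$. If $w_{t-1}\ge\frac{1+\beta}2w_t$, then*

$$J_t-J_{t-1}\le-\frac{K_t}4-\frac{(1-\beta)^2}8\sum_i\eta_{t,i}g_{t,i}^2+\frac12u_t^\top Hu_t.$$

*Proof.* Let $K_t'=\sum_i\eta_{t,i}m_{t-1,i}^2$. The assumption gives $K_{t-1}\ge\frac{1+\beta}2K_t'$. Also,

$$(1-\beta)\langle g_t,u_t\rangle=K_t-\beta\langle m_{t-1},u_t\rangle\ge\Big(1-\frac\beta2\Big)K_t-\frac\beta2K_t'.$$

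Substituting into $f(x_{t+1})-f(x_t)=-\langle g_t,u_t\rangle+\frac12u_t^\top Hu_t$ yields

$$J_t-J_{t-1}\le-\tfrac12K_t-\tfrac14K_t'+\tfrac12u_t^\top Hu_t.$$

Finally, $(1-\beta)^2\sum_i\eta_{t,i}g_{t,i}^2\le2(K_t+K_t')$. □

**Lemma 4.** *For regular weights, $\|x_t\|\le Ct^C$ and $S_{t,i}\le C$ for all $t$ and $i$, uniformly over $\mathcal Q(d,\kappa,R)$.*

*Proof.* Let $\bar\beta=(1+\beta)/2$. Jensen's inequality and $b_{t+1}/b_t\to1$ give, in each coordinate,

$$b_tm_t^2\le C\sum_{k\le t}\bar\beta^{\,t-k}b_kg_k^2\le CS_t. \tag{5}$$

Thus $|u_{t,i}|\le Cw_t/\sqrt{b_t}\le Ct^C$, which proves the first claim.

Regularity implies $w_t/w_{t-1}\to1$, so Lemma 3 applies after a constant number of steps. Up to that time, $J_t$ and $S_t$ are bounded by a constant. Multiply Lemma 3 by $\min_{k\le t}b_k/w_k$, which is non-increasing and comparable to $b_t/w_t$, and sum. Using $J_t\ge0$ and

$$\sqrt{S_{T,i}}\le\sum_{t\le T}\frac{b_tg_{t,i}^2}{\sqrt{S_{t,i}}}\le2\sqrt{S_{T,i}}, \tag{6}$$

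we obtain

$$\sum_i\sqrt{S_{T,i}}\le C+C\sum_{t\le T}\frac{b_t}{w_t}u_t^\top Hu_t. \tag{7}$$

Call coordinate $i$ *small* at time $t$ if $S_{t+1,i}\le1$. Write $u_t=u_t'+u_t''$, where $u_t'$ contains the small coordinates. Expanding $(u_t-u_t')^\top H(u_t-u_t')\le\|u_t''\|^2$ gives

$$u_t^\top Hu_t\le2\langle u_t',g_t-g_{t+1}\rangle+\|u_t''\|^2.$$

Fix a coordinate and drop its index. By the AM-GM inequality and (5),

$$\begin{aligned}\frac{b_t}{w_t}|u_t||g_t-g_{t+1}|&\le\frac{b_tm_t^2}{S_t}\sqrt{S_{t+1}}+\frac{b_t(g_t^2+g_{t+1}^2)}{\sqrt{S_{t+1}}}\\&\le\frac{b_tm_t^2}{\sqrt{S_t}}+C\big(\sqrt{S_{t+1}}-\sqrt{S_t}\big)+\frac{b_t(g_t^2+g_{t+1}^2)}{\sqrt{S_{t+1}}}.\end{aligned}$$

The times at which the coordinate is small form an initial segment. By (5) and (6), the sum over this segment is at most $C$.

At the remaining times the contribution is $\frac{b_t}{w_t}u_t^2=w_tb_tm_t^2/S_t$. The first such term is at most $C$. Afterwards $S_t>1$, so by (5) the other terms sum to at most

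$$C\sum_{k\le T}\frac{b_kg_k^2}{1+S_k}\le C\log(1+S_T).$$

Now (7) gives $\sum_i\sqrt{S_{T,i}}\le C+C\sum_i\log(1+S_{T,i})$, and hence $S_{T,i}\le C$. □

*Proof.* (**Proof of Theorem 1**) Let $\underline\gamma=\min_{T/2\le t\le T}\gamma_t$ and $\rho=c_1\min\{w_T/\kappa,\underline\gamma\}$, for a small constant $c_1\le\frac12$. Since $L_T\ge0$, we may assume that $\rho T\ge1$ and that $T$ is large.

By Lemma 4, $N_t\succeq\rho I$ on $[T/2,T]$. By (2), $N_{t+1}\preceq e^{-\underline\gamma/(2T)}N_t$ for $T/2\le t<T$.

Take $2d+1$ consecutive intervals of length $2n$ in $[T/2,T]$, with shared integer endpoints, where $n=\lfloor T/(10(2d+1))\rfloor$. Across each interval, every ordered eigenvalue of $N_t$ is divided by at least $e^{n\underline\gamma/T}$. For small $c_1$ this exceeds $(1+\rho)/(1-\rho)$.

Call an interval *bad* for an eigenvalue if that eigenvalue is above $1-\rho$ at the left endpoint and below $1+\rho$ at the right endpoint. Two bad intervals for the same eigenvalue cannot have a whole interval between them. So each eigenvalue has at most two bad intervals, and some interval $[a,a+2n]$ is bad for none.

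On this interval both parts of Lemma 2 apply, and

$$U_{t+1}\le U_t-\theta|U_t|,\qquad\theta=(1-\beta^2)\rho/13.$$

Positive values of $U_t$ thus decay geometrically forward in time, and negative values decay geometrically backward in time. At the midpoint $t=a+n$,

$$U_t\le(1-\theta)^n|U_a|,\qquad U_{t+1}\ge-(1+\theta)^{-(n-1)}|U_{a+2n}|.$$

Since $\|n_k\|\le\max_{j\le k}\|x_j\|$, Lemmas 2 and 4 bound $|U_a|$ and $|U_{a+2n}|$ by $CT^C$. Hence

$$(1-\beta^2)D_t\le U_t-U_{t+1}\le CT^Ce^{-c\rho T}.$$

Lemma 2(ii) now gives $\|x_t\|\le C\sqrt\kappa\,T^Ce^{-c\rho T}$. □

## C Lower bounds for NosAdam

In this section the weights are nostalgic. With $W_t=\sum_{k\le t}w_k$, this implies

$$t^{-1/2}\le w_t\le1,\qquad b_t\le B_t/t\le w_t,\qquad \sqrt t\le W_t\le2tw_t.$$

It suffices to treat $d=2$, since further coordinates can be decoupled and started at the optimum.

We embed a one-dimensional run in the plane and perturb it in a transverse direction whose curvature we control. The main difficulty is to show that the early, nonlinear steps do not cancel the perturbation. For this we treat the transverse curvature as a complex variable.

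Let $y_t,\bar m_t,\bar S_t,\bar\eta_t$ denote the run of Algorithm 1 on $y^2/2$ from $y_1>0$. Put

$$\bar\nu_t=\frac{1-\beta}{2(1+\beta)}\bar\eta_t,\qquad \chi_t=1-\frac{b_t\bar m_ty_t}{(1-\beta)\bar S_t}.$$

The sequence $\bar\nu_t$ is non-increasing.

**Lemma 5.** *There are $y_1\in(0,R/2)$ and $c_0>0$ such that $\bar S_\infty<\infty$, $\lim_t\bar\nu_t<1$, and, for all $t$,*

$$|y_t|+|\bar m_t|\le Ce^{-2c_0W_t},\qquad \Big|\prod_{k=2}^t\chi_k\Big|\ge c.$$

*Proof.* Fix any $y_1>0$. If $\bar S_t\to\infty$, then $\bar\eta_t\to0$, and eventually $\frac12u_t^2=\frac12\bar\eta_tK_t\le\frac14K_t$. Lemma 3 then gives $\sum_t\bar\eta_ty_t^2<\infty$. By (6) and $b_t\le w_t$, this sum bounds $\sqrt{\bar S_t}$, a contradiction. So $\bar S_\infty<\infty$, and $\bar\nu_t$ is comparable to $w_t$.

Suppose that $\bar\nu_t\ge1$ for all $t$. Then (3) gives $|\bar m_{t+1}|\ge(1+\beta)|\bar m_t|-\beta|\bar m_{t-1}|$, so $|\bar m_t|$ is non-decreasing. It follows that $|y_t|\ge|\bar m_1|$ and $\bar\eta_t\le1/(|\bar m_1|\sqrt t)\to0$, again a contradiction.

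For large $t$, Lemma 2 therefore applies with $\rho=cw_t$ and $U_t\ge0$. It gives $U_{t+1}\le(1-cw_t)U_t$ and $D_t\le CU_t$. Hence $|y_t|+|\bar m_t|\le C\sqrt t\,e^{-cW_t}$. The factor $\sqrt t$ can be absorbed because $W_t\ge\sqrt t$.

Finally, each $\chi_k$ is a real-analytic function of $y_1\in(0,\infty)$. For fixed $k$, the first $k$ steps are bounded independently of $y_1$. So, as $y_1\to\infty$,

$$\chi_k\to1-\frac{b_k}{B_k}\cdot\frac{1-\beta^k}{1-\beta}.$$

This limit is positive for $k\ge2$, because $b_k/B_k\le1/k$. Thus only countably many values of $y_1$ make some $\chi_k$ with $k\ge2$ vanish. Choose $y_1\in(0,R/2)$ outside this set. Since $\sum_k|\chi_k-1|<\infty$, the partial products are bounded away from zero. □

We fix this run. For $\lambda>0$, define

$$H_\lambda=\operatorname{diag}(h)+\frac{\lambda-1}{h_1^{-1}+h_2^{-1}}\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad h=\begin{cases}(1,1)&\lambda\le1,\\(1,1/\lambda)&\lambda>1.\end{cases}$$

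For $\lambda\le1$, its eigenvalues are $1$ and $\lambda$. For $\lambda>1$, it has determinant $1$ and trace at most $3$, so its condition number is below $7$, however large $\lambda$ is.

The iterates do not change if each gradient coordinate is divided by a fixed positive number. We may therefore replace the gradient by $Mx$, where $M=\operatorname{diag}(h)^{-1}H_\lambda$. This matrix satisfies

$$M\mathbf 1=\mathbf 1,\qquad M\mathbf e=\lambda\mathbf e,\qquad\text{where }\mathbf 1=(1,1),\quad\mathbf e=\frac{(-h_2,h_1)}{h_1+h_2}.$$

Consequently $x_t=y_t\mathbf 1$ is a run of the algorithm for every $\lambda$.

Now start from $y_1\mathbf 1+\varepsilon\mathbf e$. At $\varepsilon=0$, the derivatives of $x_t$, $m_t$ and $S_t$ are $z_t\mathbf e$, $\lambda p_t\mathbf e$ and $2\lambda\sigma_t\mathbf e$, where $z_1=1$, $p_0=\sigma_0=0$ and

$$p_t=\beta p_{t-1}+(1-\beta)z_t,\qquad\sigma_t=\sigma_{t-1}+b_ty_tz_t,\qquad z_{t+1}=z_t-\lambda\bar\eta_t\Big(p_t-\frac{\bar m_t\sigma_t}{\bar S_t}\Big). \tag{8}$$

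In particular, $z_2=1$. With $\nu_t=\lambda\bar\nu_t$, eliminating $z_{t+1}$ gives

$$p_{t+1}=\tau_tp_t-\beta p_{t-1}+\phi_t,\qquad\tau_t=(1+\beta)(1-2\nu_t),\qquad\phi_t=\frac{2(1+\beta)\nu_t\bar m_t\sigma_t}{\bar S_t}. \tag{9}$$

The next lemma reduces the problem to this linear system.

**Lemma 6.** *Suppose that $H_\lambda$ has condition number at most $\kappa$ and that $z_*=\min_{t\le T}|z_t|>0$, where $T\ge2$. Then*

$$L_T\le2\log\frac1{z_*}+C\Big(\log T+|\log\lambda|+\sum_{t\le T}\log\max\{1,\nu_t\}\Big).$$

*Proof.* We first bound the growth of (8) from an arbitrary state. Let $\tilde\tau_t=(1+\beta)(1-2\min\{\nu_t,1\})$ and

$$Q_t(a,b)=2a^2-2\tilde\tau_tab+(1+\beta^2)b^2.$$

Since $|\tilde\tau_t|\le1+\beta$, this form has determinant at least $(1-\beta)^2$. It is therefore uniformly equivalent to $a^2+b^2$. Moreover,

$$Q_t(\tilde\tau_ta-\beta b,\,a)-Q_t(a,b)=-(1-\beta)\big[(1+\beta)(a^2+b^2)-2\tilde\tau_tab\big]\le0.$$

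By (9) and Lemma 5, one step multiplies the norm $Q_t(p_t,p_{t-1})^{1/2}+|\sigma_{t-1}|$ by at most

$$\big(1+C|\tilde\tau_{t+1}-\tilde\tau_t|\big)\big(1+C(\nu_t-1)_++Ce^{-2c_0W_t}\big).$$

The sequence $\tilde\tau_t$ is monotone and bounded. Hence the growth between any two times in $[1,T]$ is at most $C\prod_{t\le T}\max\{1,\nu_t\}^C$. Perturbations along $\mathbf 1$ obey (8) with $\lambda=1$, so their growth is at most $C$.

Now consider the full update of $(x_t,m_{t-1},S_{t-1})\in\mathbb R^6$, and put $\bar\lambda=\max\{\lambda,1/\lambda\}$. The basis $(\mathbf 1,\mathbf e)$ has bounded vectors and determinant $1$. Thus every product of consecutive Jacobians along the unperturbed run has norm at most

$$G=C\bar\lambda\prod_{t\le T}\max\{1,\nu_t\}^C,$$

where we take $C\ge1$. Within distance $c/\bar\lambda$ of that run, the updated accumulator is at least $y_1^2/2$. The second derivatives of the update are then at most $C\bar\lambda^2$.

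As long as the deviation from the run is at most $2G\varepsilon\le c/\bar\lambda$, Taylor's theorem shows that the next deviation differs from its linearization by at most

$$TG\cdot C\bar\lambda^2(2G\varepsilon)^2\le CTG^5\varepsilon^2.$$

Choose $\varepsilon=cz_*/(TG^5)$ with $c$ small. The remainder is then at most $\varepsilon z_*/4$. Since $z_*\le1$, induction keeps the deviation below $2G\varepsilon$ up to time $T$. Also $\|x_1\|\le R$.

The coordinates of $\mathbf e$ differ by $1$, so $|x_{t,2}-x_{t,1}|\ge\varepsilon z_*/2$ for all $t\le T$. Hence $E_T\ge cz_*^2/(TG^5)$. □

Each $z_t$ is a polynomial in $\lambda$, and we now allow $\lambda$ to be complex. For $\tau=(1+\beta)(1-2\nu)$ with $|\tau|>2\sqrt\beta$, define

$$r(\nu)=\frac\tau2\Big(1+\sqrt{1-4\beta/\tau^2}\Big),\qquad s(\nu)=\frac1{r(\nu)},$$

using the principal square root. Then $r+\beta s=\tau$.

Let $\epsilon\ge0$ be sufficiently small in terms of $\beta$. On each of the regions $|\nu|\le\epsilon$ and $|\nu|\ge1/(1+\epsilon)$, we have $|\tau|\ge(1+\beta)(1-2\epsilon)>2\sqrt\beta$. There $r$ is analytic, and

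$$|r(\nu)|\ge1-C\epsilon,\qquad|\nu s(\nu)|\le C,\qquad|s'(\nu)|\le\frac C{(1+|\nu|)^2}. \tag{10}$$

The first bound follows from $2|r|\ge|\tau|+\sqrt{|\tau|^2-4\beta}$. The other two hold because $s$ is an analytic function of $1/\tau$ that vanishes at $0$.

Write $r_t=r(\nu_t)$, $s_t=s(\nu_t)$, $\Pi_t=\prod_{2\le k<t}r_k$ and $F_t=z_t/\Pi_t$.

**Lemma 7.** *There are constants $\lambda_0,\epsilon_0>0$ such that, for all $t\le T$, the function $F_t$ is analytic and bounded by $C$ on each of the regions*

$$|\lambda|<\lambda_0\qquad\text{and}\qquad|\lambda|\bar\nu_T>\frac1{1+\epsilon_0w_T}.$$

*Moreover, $|\lim_{\lambda\to\infty}F_t(\lambda)|\ge c$.*

*Proof.* In the first region $|\nu_k|\le C\lambda_0w_k$. In the second, $|\nu_k|\ge1/(1+\epsilon_0w_k)$ for $k\le T$. By (10), small $\lambda_0$ and $\epsilon_0$ ensure that

$$|s_k|\le e^{c_0w_k},\qquad\beta|s_k|^2\le\frac{1+\beta}2.$$

The points $\nu_k$ move monotonically along a ray, so (10) also gives $\sum_{k<T}|s_k-s_{k+1}|\le C$.

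For $t\ge2$, put $\hat p_t=p_t/\Pi_t$ and $\hat q_t=(p_t-\beta s_tp_{t-1})/\Pi_t$. Equation (9) becomes

$$\hat q_{t+1}=\hat q_t+\frac{\phi_t}{\Pi_{t+1}}+\beta s_t(s_t-s_{t+1})\hat p_t,\qquad\hat p_{t+1}=\hat q_{t+1}+\beta s_ts_{t+1}\hat p_t.$$

The initial values are bounded, since $p_1=1-\beta$ and $p_2=1-\beta^2$. Let $Z_t=1+\max_{2\le k\le t}|\hat q_k|$. The second equation gives $|\hat p_k|\le CZ_t$ for $2\le k\le t$. Since $\sum_k|y_k|<\infty$,

$$|\sigma_t|\le C\max_{k\le t}|p_k|\le CZ_t|\Pi_t|e^{c_0W_t}.$$

Lemma 5 and (10) then give $|\phi_t/\Pi_{t+1}|\le Ce^{-c_0W_t}Z_t$. Thus

$$Z_{t+1}\le Z_t\big(1+Ce^{-c_0W_t}+C|s_t-s_{t+1}|\big),$$

and $Z_t\le C$. Since $(1-\beta)z_t=p_t-\beta p_{t-1}$, we conclude that $|F_t|\le C$.

For the limit, note that $F_1=F_2=1$. The expression $p_k-\bar m_k\sigma_k/\bar S_k$ is linear in $(z_1,\dots,z_k)$. It vanishes at $(y_1,\dots,y_k)$, and its coefficient of $z_k$ is $(1-\beta)\chi_k$. For $k=2$ and $(z_1,z_2)=(1,1)$, it therefore equals $(1-\beta)\chi_2(1-y_2/y_1)$. By induction in (8), for $t\ge3$ the leading term of $z_t$ is

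$$\Big(1-\frac{y_2}{y_1}\Big)\prod_{k=2}^{t-1}\big(-(1-\beta)\lambda\bar\eta_k\chi_k\big).$$

As $\lambda\to\infty$, we have $r_k\sim-(1-\beta)\lambda\bar\eta_k$. Since $y_1-y_2=1-\beta$,

$$F_t\to\frac{1-\beta}{y_1}\prod_{k=2}^{t-1}\chi_k,$$

and Lemma 5 completes the proof. □

The last lemma selects one real parameter at which none of the $F_t$ is too small. We use the classical factorization of bounded analytic functions [Rudin, 1987, Chapters 15 and 17]. If $F\not\equiv0$ is analytic with $|F|\le1$ on the unit disc, then

$$\log\frac1{|F(\xi)|}=\psi(\xi)+\sum_a\log\Big|\frac{1-\bar a\xi}{\xi-a}\Big|, \tag{11}$$

where $\psi\ge0$ is harmonic and $a$ runs over the zeros of $F$ with multiplicity.

**Lemma 8.** *Let $F_1,\dots,F_T$ be analytic on the unit disc, with $|F_t|\le1$ and $|F_t(0)|\ge e^{-K}$ for some $K\ge1$. Let $\frac1{4T}\le\delta\le\frac12$. Then some $\xi\in[1-\delta-\frac1{4T},\,1-\delta]$ satisfies*

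$$\log\frac1{|F_t(\xi)|}\le\frac K\delta\big(18+2\log(200KT^3)\big)\qquad\text{for all }t\le T.$$

*Proof.* For each function, (11) at $0$ gives $\psi(0)\le K$ and $\sum_a(1-|a|)\le K$. On the stated interval, Harnack's inequality gives $\psi(\xi)\le2K/\delta$.

A zero with $1-|a|\le\delta/2$ has $|\xi-a|\ge\delta/2$. It contributes

$$\frac12\log\Big(1+\frac{(1-|a|^2)(1-\xi^2)}{|\xi-a|^2}\Big)\le\frac{16(1-|a|)}\delta.$$

These zeros contribute at most $16K/\delta$ in total.

There are at most $2K/\delta$ other zeros for each function, and so at most $8KT^2$ for all the functions together. Some point $\xi$ of the interval is at distance at least $1/(100KT^3)$ from all of them. At this point each contributes at most $\log(200KT^3)$. □

*Proof.* (**Proof of Theorem 2**) *(a)* At $\lambda=0$ we have $z_t=r_t=1$, so $F_t(0)=1$. By Lemma 7 and Cauchy's estimate, there is $\kappa_0\ge7$ such that $|F_t(\lambda)|\ge\frac12$ for all $t$ and all $|\lambda|\le1/\kappa_0$.

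Take $\lambda=1/\kappa$. By (10), $|r_k|\ge1-Cw_k/\kappa$. After increasing $\kappa_0$ if necessary, we get

$$z_*\ge\tfrac12e^{-CW_T/\kappa}.$$

The sum in Lemma 6 is at most $C$, because $\nu_t\le\bar\nu_t$. Since $W_T\le2Tw_T$, Lemma 6 proves (a).

*(b)* Since $L_T$ is non-decreasing, it suffices to treat large $T$. Put

$$\xi_*=\frac1{1+\epsilon_0w_T},\qquad\xi=\frac{\xi_*}{\lambda\bar\nu_T}.$$

By Lemma 7, each $F_t$ with $t\le T$ extends to an analytic function of $\xi$ on the unit disc. It is bounded by $C$, and its modulus at $0$ is at least $c$.

Apply Lemma 8 to the functions $F_t/C$ with $\delta=1-\xi_*$, which is comparable to $w_T\ge T^{-1/2}$. We obtain a real $\lambda$ such that

$$1\le\lambda\bar\nu_T\le1+\frac1T,\qquad\min_{t\le T}|F_t|\ge\exp\Big(-\frac{C\log T}{w_T}\Big).$$

For $k\le T$ we have $\nu_k\ge1$, and hence $|r_k|\ge1$. So the same lower bound holds for $z_*$.

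By Lemma 5, $1<\lambda\le C\sqrt T$. In particular, $H_\lambda$ has condition number below $7$. Finally,

$$\sum_{t\le T}\log\nu_t\le1+\sum_{t\le T}\log\frac{\bar\eta_t}{\bar\eta_T}=1+\Lambda_T+\frac12\sum_{t\le T}\log\frac{\bar S_T}{\bar S_t}\le\Lambda_T+C,$$

because the last sum is at most $y_1^{-2}\sum_kky_k^2<\infty$. Lemma 6 now proves (b). □
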